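# Generalized AKM: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on wage variance components with flexible controls rests on a central limit theorem for a leave-out quadratic form. Del Prato, Korobka, and Zacchia (2026) obtain it from a joint limit theorem for linear and quadratic statistics that is proved elsewhere. This note gives a short direct proof under the same hypotheses. The Cauchy–Schwarz inequality bounds the series bias by a vanishing multiple of the standard deviation. One Taylor expansion then shows that the characteristic function nearly solves the Gaussian differential equation. No central limit theorem is invoked. The argument needs only $n=o(k^{2\alpha_f})$ in place of $n=o(k^{\alpha_f})$, and it also yields the consistency and fixed-rank results.

*Keywords:* variance components, leave-out estimation, series estimator, Stein's method

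*JEL codes:* C14, C23, C55

## 1. Introduction

How much probability theory does it take to show that a leave-out variance component is asymptotically normal? Kline, Saggio, and Sølvsten (2020), hereafter KSS, prove normality in linear models such as the worker–firm model of Abowd, Kramarz, and Margolis (1999). Del Prato, Korobka, and Zacchia (2026), hereafter DKZ, let the controls enter through an unknown function, approximated by a growing series. Their main theorem is the normal limit for targets of growing rank (Theorem 4 in the arXiv version). Its proof takes the probabilistic step from a lemma of KSS, which in turn builds on Sølvsten (2020) and Chatterjee (2008).

I prove that theorem in full, as Theorem 2 below, from two observations. Both use the fact that the centered estimator is $a'e+e'Ce$, where $e$ is the error vector and $C$ has zero diagonal.

The first observation handles the unknown function. If $u$ is the vector of series approximation errors, the bias is exactly $a'u-u'Cu$, while the variance is of the exact order $\|a\|^2+\|C\|_F^2$. The bias is therefore negligible relative to the standard deviation whenever $\|u\|\to0$.

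The second handles normality. The centered estimator equals $\sum_j e_jh_j$ with $h=a+Ce$, and it is affine in each $e_j$ with slope $g_j$, where $g=a+2Ce$. Neither $h_j$ nor $g_j$ involves $e_j$. A Taylor expansion in $e_j$ reduces normality to the near constancy of $\sum_j\sigma_j^2h_jg_j$, which is a one-line variance bound.

The contribution is the short route, and its tools are classical. The zero-diagonal representation is due to KSS, and Kolesár et al. (2026) use a similar matrix form. The differential equation for the characteristic function is the method of Stein (1972) and Tikhomirov (1980). The expansion is the approximate integration by parts used by Khorunzhy, Khoruzhenko, and Pastur (1996) and Carmona and Hu (2006). For Gaussian errors, $\sum_j\sigma_j^2h_jg_j$ is the quantity on which Nourdin and Peccati (2009) base their normal approximations.

*Roadmap.* Section 2 states the model and compares the available proofs. Section 3 computes the bias and variance. Sections 4 and 5 give consistency and the limiting distributions, and Appendix A contains all proofs. The main theorem uses only Lemmas 1 and 3.

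## 2. Setup

### 2.1. Model and parameter of interest

The model is
$$y_i=x_i'\beta+f(z_i)+e_i,\qquad i=1,\dots,n,$$
with fixed $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^d$. The errors are independent, with mean zero and variances $\sigma_i^2$. The target is $\theta:=\beta'A\beta$, where $A$ is a known symmetric matrix of rank $r\ge1$, possibly indefinite. All objects may change with $n$.

Let $X$ have rows $x_i'$, and let $P_k$ have rows $p_k(z_i)'$, where $p_k$ is a vector of $k$ basis functions. The matrix $W:=(X,P_k)$ has rows $w_i'$ and full column rank. Let $\tilde X$ be the residual from regressing $X$ on $P_k$, and set
$$S_{xx}:=\tilde X'\tilde X,\qquad S_{ww}:=W'W,\qquad M:=I_n-WS_{ww}^{-1}W',\qquad B:=\tilde XS_{xx}^{-1}AS_{xx}^{-1}\tilde X'.$$
Here $M$ is the matrix that DKZ call $M_W$. Write $\hat\gamma$ for the least squares coefficient of $y$ on $W$, $\hat\beta$ for its first $p$ entries, and $\hat\gamma_{-i}$ for the coefficient computed without observation $i$. The estimator is
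$$\hat\theta:=\hat\beta'A\hat\beta-\sum_{i=1}^nB_{ii}\hat\sigma_i^2,\qquad \hat\sigma_i^2:=y_i(y_i-w_i'\hat\gamma_{-i}).$$
Finally, write $S_{xx}^{-1/2}AS_{xx}^{-1/2}=Q\Lambda Q'$, with $Q'Q=I_r$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and $\lambda_1^2\ge\dots\ge\lambda_r^2>0$. Put $\tau:=(\sum_\ell\lambda_\ell^2)^{1/2}$.

The assumptions are those of DKZ.

**Assumption 1 (Function class).** The function $f$ is uniformly bounded. For some $\alpha_f>1$, the series coefficient $\alpha\in\mathbb R^k$ leaves errors $u_i:=f(z_i)-p_k(z_i)'\alpha$ with $n^{-1}\sum_iu_i^2=O(k^{-2\alpha_f})$.

**Assumption 2 (Data-generating process).** For constants $\kappa<\infty$ and $c<1$: (i) $\max_i(\mathbb E[e_i^4]+\sigma_i^{-2})\le\kappa$; (ii) $\max_i(1-M_{ii})<c$; (iii) $\max_i(x_i'\beta)^2=O(1)$.

**Assumption 3 (Growth rates).** $k,p\to\infty$, with $k=o(n)$, $k=o(p)$, $p=O(n)$, and $n=o(k^{\alpha_f})$.

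DKZ write the approximation bound as an expectation. Since the $z_i$ are fixed, their proof applies it to every $u_i^2$, which implies the averaged form above. The only consequence of the rate conditions used here is
$$\rho:=\|u\|=O(\sqrt n\,k^{-\alpha_f})\to0. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry. The symbol $\lesssim$ hides a constant depending only on $\kappa$ and $c$, and $\asymp$ means $\lesssim$ in both directions.

### 2.2. Why existing proofs need more

*Joint limit theorems.* DKZ, following KSS, standardize the linear and quadratic parts separately and apply a bivariate limit theorem (Lemma C.6 in the arXiv version of KSS). Besides the proof of that theorem, this requires a bound on $\operatorname{trace}(C^4)$ and a case distinction on the variance share of the linear part. DKZ also record the series remainder as $o_p(1)$ before dividing by a standard deviation that may vanish. Lemma 1(iv) supplies the relative bound which that step needs. Kolesár et al. (2026) treat clustered data. They remark that negligible approximation errors can be allowed, but work with an exactly linear model.

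*Martingales.* The route of de Jong (1987) and Kelejian and Prucha (2001) needs a martingale central limit theorem. Its conditional variance involves the triangular part of $C$, whose operator norm is not bounded by a constant multiple of $\|C\|$. Controlling it takes a further argument or further assumptions.

*Gaussian replacement.* The shortest alternative I know replaces the errors by Gaussian variables one at a time (Rotar' 1979; Mossel, O'Donnell, and Oleszkiewicz 2010). It then diagonalizes the resulting form and applies a second limit theorem. The proof below has a single approximation step, whose remainder is the same kind of third-moment sum that the replacement step alone must bound.

*Quantitative bounds.* Götze and Tikhomirov (1999) and Privault and Serafin (2020) bound Kolmogorov distances for quadratic forms. These are finer conclusions than needed here, and they take considerably more machinery.

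## 3. Finite-sample properties

Let $\gamma:=(\beta',\alpha')'$, $\mu:=W\gamma$, $m:=\mathbb E[y]=\mu+u$, and $\Sigma:=\operatorname{diag}(\sigma_i^2)$. As in DKZ, define
$$\check A:=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad \tilde w_i:=\check AS_{ww}^{-1}w_i,\qquad \check w_i:=\sum_{\ell=1}^nM_{i\ell}\frac{B_{\ell\ell}}{M_{\ell\ell}}w_\ell .$$
The estimator is described by
$$D:=\operatorname{diag}(B_{ii}/M_{ii}),\qquad C:=B-\tfrac12(DM+MD),\qquad a:=2Cm.$$

**Lemma 1.** *Under Assumption 2(i)–(ii), $C$ is symmetric with zero diagonal, and:*

*(i) $\hat\theta=y'Cy$, $\ \theta=\mu'C\mu$, and $2(C\mu)_i=2\tilde w_i'\gamma-\check w_i'\gamma$;*

*(ii) $\|C\|\lesssim|\lambda_1|$ and $\|C\|_F\asymp\tau$;*

*(iii) $\hat\theta-\mathbb E[\hat\theta]=a'e+e'Ce$ and $\operatorname{var}[\hat\theta]\asymp\|a\|^2+\tau^2$;*

*(iv) $|\mathbb E[\hat\theta]-\theta|\lesssim(\rho+\rho^2)\operatorname{var}[\hat\theta]^{1/2}$.*

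Part (iv) treats the approximation error in the plug-in term and in the bias correction together.

## 4. Consistency

By Lemma 1(iv) and (1), the estimator is consistent as soon as its variance vanishes. This gives Lemma 1 of DKZ.

**Lemma 2.** *Under Assumptions 1–3, suppose that $A$ is positive semi-definite, $\theta=O(1)$, and $\tau\to0$. Then $\hat\theta-\theta\overset{p}{\to}0$.*

## 5. Limiting distributions

Both limit theorems follow from one inequality, in which $\mathrm i$ denotes the imaginary unit.

**Lemma 3.** *Let Assumption 2(i) hold. Take any fixed vector $a$ and any fixed symmetric matrix $C$ with zero diagonal such that $T:=a'e+e'Ce$ has variance one. With $\delta:=\|a\|_\infty+\|C\|$,*
$$\big|\mathbb E[\exp(\mathrm itT)]-\exp(-t^2/2)\big|\lesssim\delta\,(t^2+|t|^3)\qquad\text{for all }t\in\mathbb R.$$

By Lévy's continuity theorem, $T\overset{d}{\to}\mathcal N(0,1)$ whenever $\delta\to0$. It does not matter how the variance is divided between the two terms of $T$.

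### 5.1. Fixed rank

Let $U:=\tilde XS_{xx}^{-1/2}Q$ have rows $v_i'$. Set $\hat b:=U'y$, $b:=Q'S_{xx}^{1/2}\beta$, $\Omega:=\operatorname{var}[\hat b]$, and $\hat\Omega:=\sum_iv_iv_i'\hat\sigma_i^2$. The next result is Theorem 3 of DKZ.

**Theorem 1.** *Under Assumptions 1–3, let $r$ be fixed and $\max_iv_i'v_i\to0$. Then:*

*(i) $\Omega^{-1/2}(\hat b-b)\overset{d}{\to}\mathcal N(0,I_r)$;*

*(ii) $\Omega^{-1}\hat\Omega\overset{p}{\to}I_r$;*

*(iii) $\hat\theta=\sum_{\ell=1}^r\lambda_\ell(\hat b_\ell^2-\Omega_{\ell\ell})+o_p(\operatorname{var}[\hat\theta]^{1/2})$.*

### 5.2. Growing rank

The main result is Theorem 4 of DKZ.

**Theorem 2.** *Under Assumptions 1–3, suppose that*
$$\text{(i)}\quad\frac{\max_i\big((\tilde w_i'\gamma)^2+(\check w_i'\gamma)^2\big)}{\operatorname{var}[\hat\theta]}\to0,\qquad\qquad\text{(ii)}\quad\frac{\lambda_1^2}{\sum_{\ell=1}^r\lambda_\ell^2}\to0.$$
*Then $\operatorname{var}[\hat\theta]^{-1/2}(\hat\theta-\theta)\overset{d}{\to}\mathcal N(0,1)$.*

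**Remark 1.** All three asymptotic results use the rate conditions only through (1). Assumption 3 and the requirement $\alpha_f>1$ can therefore be replaced by $n=o(k^{2\alpha_f})$. This is compatible with $k=o(n)$ for every $\alpha_f>1/2$. Theorem 2 also makes no use of Assumption 2(iii) or of the boundedness of $f$.

## 6. Conclusions

Normality of the Generalized AKM estimator follows from its zero-diagonal representation, elementary moment bounds, and one Taylor expansion. The unknown control function adds only the requirement that the approximation errors vanish in Euclidean norm. As in DKZ, the main theorem concerns independent errors and standardizes by the true variance. Clustering, estimation of that variance, and the random-projection approximation are not treated here.

## Appendix A. Proofs

*Moments of linear and quadratic forms.* Assumption 2(i) gives $\sigma_j^2\asymp1$ and $\mathbb E|e_j|^3\lesssim1$. The products $e_je_\ell$ with $j<\ell$ are centered, and they are uncorrelated with each other and with every $e_i$ and $e_i^2$. Hence, for any vector $a$ and any symmetric $C$ with zero diagonal,
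$$\operatorname{var}[a'e+e'Ce]=a'\Sigma a+2\sum_{j,\ell}C_{j\ell}^2\sigma_j^2\sigma_\ell^2\asymp\|a\|^2+\|C\|_F^2. \tag{A1}$$
Likewise, for any square matrix $G$ and any vector $q$,
$$\operatorname{var}[e'Ge]=\sum_jG_{jj}^2\operatorname{var}[e_j^2]+\sum_{j<\ell}(G_{j\ell}+G_{\ell j})^2\sigma_j^2\sigma_\ell^2\lesssim\|G\|_F^2, \tag{A2}$$
$$\mathbb E[(q'e)^4]\le\sum_jq_j^4\,\mathbb E[e_j^4]+3(q'\Sigma q)^2\lesssim\|q\|^4. \tag{A3}$$

*Proof of Lemma 1.* Symmetry is clear, and $C_{ii}=B_{ii}-D_{ii}M_{ii}=0$.

(i) Partitioned regression gives $\hat\beta=S_{xx}^{-1}\tilde X'y$. Thus $y'By=\hat\beta'A\hat\beta=\hat\gamma'\check A\hat\gamma$ for every $y$, so that
$$B=WS_{ww}^{-1}\check AS_{ww}^{-1}W'. \tag{A4}$$
If $y_i$ is replaced by $w_i'\hat\gamma_{-i}$, the full-sample coefficient becomes $\hat\gamma_{-i}$ and the $i$th residual becomes zero. This is the usual identity $(My)_i=M_{ii}(y_i-w_i'\hat\gamma_{-i})$. Hence $\hat\sigma_i^2=y_i(My)_i/M_{ii}$ and $\hat\theta=y'By-y'DMy=y'Cy$.

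Since $M\mu=0$, we have $\mu'C\mu=\mu'B\mu=\gamma'\check A\gamma=\theta$ and $2C\mu=2B\mu-MD\mu$. Here $(B\mu)_i=\tilde w_i'\gamma$ by (A4), and $(MD\mu)_i=\check w_i'\gamma$ by definition.

(ii) The matrix $U=\tilde XS_{xx}^{-1/2}Q$ satisfies $U'U=I_r$ and $B=U\Lambda U'$. So $\|B\|=|\lambda_1|$ and $\|B\|_F=\tau$. Because $M_{ii}>1-c$, also $\|D\|\lesssim|\lambda_1|$ and $\|D\|_F\lesssim\tau$. Both upper bounds follow, since $\|M\|\le1$. By (A4), $BM=MB=0$, so $\tau^2=\operatorname{trace}(BC)\le\tau\|C\|_F$. This is the lower bound.

(iii) Expand $y'Cy=m'Cm+a'e+e'Ce$. The last two terms have mean zero. Apply (A1) and (ii).

(iv) By (i), $\mathbb E[\hat\theta]-\theta=m'Cm-(m-u)'C(m-u)=a'u-u'Cu$. Its absolute value is at most $\|a\|\rho+\|C\|_F\,\rho^2$. Apply (ii) and (iii). $\square$

*Proof of Lemma 2.* Since $Mm=Mu$,
$$a=2B\mu+(2B-DM)u-MDm.$$
As $B$ is positive semi-definite, $\|B\mu\|^2\le\lambda_1\mu'B\mu\le\tau\theta$. The other two terms have norms $\lesssim\tau\rho$ and $\lesssim\tau\|m\|_\infty$, and $\|m\|_\infty=O(1)$ by Assumptions 1 and 2(iii). Thus $\|a\|\to0$. By Lemma 1(iii)–(iv), the variance and the bias both vanish. $\square$

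*Proof of Lemma 3.* By (A1), $\|a\|^2+\|C\|_F^2\lesssim1$. Put
$$h:=a+Ce,\qquad g:=a+2Ce,\qquad\Gamma:=h'\Sigma g.$$
Then $T=\sum_je_jh_j$. Because $C$ is symmetric and $C_{jj}=0$, none of $h_j$, $g_j$, and $T_j:=T-g_je_j$ involves $e_j$.

*Expansion.* For real $s$,
$$\mathbb E\big[(e_j-\mathrm is\sigma_j^2)\exp(\mathrm ise_j)\big]=\mathbb E\big[e_j\{\exp(\mathrm ise_j)-1-\mathrm ise_j\}\big]-\mathrm is\sigma_j^2\,\mathbb E\big[\exp(\mathrm ise_j)-1\big].$$
By Taylor's formula, the right side has modulus at most $s^2(\tfrac12\mathbb E|e_j|^3+\sigma_j^2\,\mathbb E|e_j|)\lesssim s^2$. Apply this conditionally on the other errors, with $s=tg_j$. Multiply by $h_j\exp(\mathrm itT_j)$, take expectations, and sum over $j$:
$$\big|\mathbb E[(T-\mathrm it\Gamma)\exp(\mathrm itT)]\big|\lesssim t^2\sum_j\mathbb E\big[|h_j|g_j^2\big]. \tag{A5}$$
Let $C_j$ be the $j$th column of $C$, so that $\|C_j\|\le\|C\|$. Both $|h_j|$ and $|g_j|$ are at most $|a_j|+2|C_j'e|$, and $\mathbb E|C_j'e|^3\lesssim\|C_j\|^3$ by (A3). Therefore
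$$\sum_j\mathbb E\big[|h_j|g_j^2\big]\lesssim\sum_j\big(|a_j|^3+\|C_j\|^3\big)\le\delta\big(\|a\|^2+\|C\|_F^2\big)\lesssim\delta. \tag{A6}$$

*Concentration.* We have $\Gamma=a'\Sigma a+3a'\Sigma Ce+2e'C\Sigma Ce$. By (A1), its mean is $\operatorname{var}[T]=1$. By (A1) and (A2),
$$\mathbb E|\Gamma-1|\lesssim\|C\Sigma a\|+\|C\Sigma C\|_F\lesssim\|C\|\big(\|a\|+\|C\|_F\big)\lesssim\delta. \tag{A7}$$

*Integration.* Let $\varphi(t):=\mathbb E[\exp(\mathrm itT)]$. By (A5)–(A7),
$$|\varphi'(t)+t\varphi(t)|=\big|\mathbb E[(T-\mathrm it)\exp(\mathrm itT)]\big|\lesssim\delta\,(|t|+t^2).$$
Since $\varphi(0)=1$,
$$\varphi(t)-\exp(-t^2/2)=\int_0^t\exp\big((s^2-t^2)/2\big)\,\{\varphi'(s)+s\varphi(s)\}\,ds.$$
The exponential factor is at most one, and the claim follows. $\square$

*Proof of Theorem 1.* (i) Since $U'\mu=b$, we have $\hat b-b=U'e+U'u$, with $\|U'u\|\le\rho\to0$. Also $\Omega=U'\Sigma U$ has $\|\Omega^{-1}\|\le\kappa$. For a unit vector $\vartheta$, apply Lemma 3 with the zero matrix and the vector $U\Omega^{-1/2}\vartheta$, whose entries are $\lesssim\max_i\|v_i\|\to0$ in absolute value. The Cramér–Wold device gives the claim.

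(ii) Fix $j,\ell\le r$ and let $\Delta:=\operatorname{diag}(v_{ij}v_{i\ell}/M_{ii})_{i\le n}$. The columns of $U$ have unit length, so $\|\Delta\|_F\lesssim\max_i\|v_i\|\to0$. We have $\hat\Omega_{j\ell}=y'\Delta My$ and $\Omega_{j\ell}=\mathbb E[e'\Delta Me]$. Using $Mm=Mu$,
$$\hat\Omega_{j\ell}-\Omega_{j\ell}=m'\Delta Mu+(M\Delta m+\Delta Mu)'e+\big(e'\Delta Me-\mathbb E[e'\Delta Me]\big).$$
By (A1) and (A2), its root mean square is $\lesssim\|\Delta\|_F(1+\|m\|_\infty)(1+\rho)\to0$. Hence $\|\hat\Omega-\Omega\|\overset{p}{\to}0$, and $\|\Omega^{-1}\|\le\kappa$ gives the claim.

(iii) Since $B=U\Lambda U'$, we have $\hat\theta=\sum_\ell\lambda_\ell(\hat b_\ell^2-\hat\Omega_{\ell\ell})$. Replacing $\hat\Omega$ by $\Omega$ changes this by at most $r|\lambda_1|\,\|\hat\Omega-\Omega\|$, and $|\lambda_1|\lesssim\operatorname{var}[\hat\theta]^{1/2}$ by Lemma 1(iii). $\square$

*Proof of Theorem 2.* The variance is positive by Lemma 1(iii). Multiplying $A$ by a positive number changes neither the hypotheses nor the conclusion, so assume $\operatorname{var}[\hat\theta]=1$. By Lemma 1(iii)–(iv) and (1),
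$$\hat\theta-\theta=a'e+e'Ce+o(1),\qquad\tau\lesssim1.$$
Lemma 1(ii) and condition (ii) give
$$\|C\|\lesssim|\lambda_1|\lesssim|\lambda_1|/\tau\to0.$$
Since $a=2C\mu+2Cu$, Lemma 1(i) and condition (i) give
$$\|a\|_\infty\le\max_i|2\tilde w_i'\gamma-\check w_i'\gamma|+2\|C\|\rho\to0.$$
Thus $\delta\to0$ in Lemma 3, and $\hat\theta-\theta\overset{d}{\to}\mathcal N(0,1)$. $\square$
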